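# Locality Regularized Codes Recover the Laplace–Beltrami Operator: Density-Free Limits and Polynomial Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locality regularized least squares writes a point as a sparse convex combination of nearby atoms. We ask whether these codes retain the global geometry of the data. Given $n$ samples from a closed $m$-dimensional manifold, we code each sample by the others and divide its code by its locality. For an explicit range of the regularization parameter, almost every code has exactly $m+1$ nonzero entries. The resulting matrix is neither symmetric nor pointwise consistent. We prove that its eigenvalues and eigenvectors nevertheless converge to those of the Laplace–Beltrami operator, the eigenvectors in the maximum norm. The limit contains no unknown constant and does not depend on the sampling density, which need only be measurable and bounded above and below. For Hölder densities we obtain a polynomial rate. The rate rests on a quantitative homogenization theorem for the barycentric random walk on a Poisson process.

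## 1 Introduction

Local sparse coding is motivated by manifold learning: if each data point is described by a few neighbors, the descriptions together should determine the shape of the data. Mueller, Murphy and Tasissa [17], building on [20], showed that a single locality regularized code is supported on a Delaunay simplex. This paper studies what the codes determine collectively.

Let $M\subset\mathbb R^d$ be a smooth compact manifold of dimension $m\ge2$ without boundary. Let $Y$ consist of $n$ independent samples from a measurable density $\nu$ with $0<\inf\nu\le\sup\nu<\infty$, and put $h=n^{-1/m}$. For $x\in Y$ and a probability vector $(w_{xy})_{y\in Y\setminus\{x\}}$, the *residual* and the *locality* are
$$b(x)=\sum_y w_{xy}(y-x),\qquad \ell(x)=\sum_y w_{xy}|y-x|^2 .$$
The *code* of $x$ is any solution of
$$\min_w\ \tfrac12|b(x)|^2+\rho\,\ell(x).\tag{R}$$
From the codes we form the operator
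$$Lu(x)=\frac{2m}{\ell(x)}\sum_y w_{xy}\,\big(u(y)-u(x)\big).\tag{1}$$
No neighborhoods, tangent spaces or density estimates are supplied. Except in Proposition 2, we assume
$$h^2(\log n)^3\le\rho\le h(\log n)^{-3m-12}.\tag{2}$$

### 1.1 Summary of Contributions

(i) Theorem 1 shows that a fraction $1-o(1)$ of the codes have exactly $m+1$ nonzero entries, whatever $d$ is. It also shows that $L$ converges spectrally to the Laplace–Beltrami operator $\Delta$, with no spurious eigenvalues and no dependence on $\nu$.

(ii) Theorem 2 treats the random walk defined by the codes of a Poisson process. At scale $R$ its covariance is isotropic up to an error $R^{-1+\delta}$, for arbitrarily small $\delta>0$.

(iii) Theorem 3 is our main result. For Hölder $\nu$ and $\rho=n^{-a}$ with $1/m<a<2/m$, eigenvalues and eigenvectors converge at a polynomial rate whose exponent does not depend on $d$.

### 1.2 Paper Organization

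Section 2 reviews earlier work and sets up the flat model. Section 3 proves convergence, Section 4 proves the rates, and Section 5 concludes.

### 1.3 Notation

$B(x,r)$ is a closed Euclidean ball and $B_r=B(0,r)$. The projection onto $T_xM$ is $\Pi_x$, and superscripts $\top,\perp$ denote tangential and normal parts. We use $|(I-\Pi_x)(y-x)|\le C|y-x|^2$ for $x,y\in M$. For a symmetric matrix $H$, put $q_H(y)=\frac12y\cdot Hy$. Constants $c,C$ do not depend on $n$, $h$ or $R$, and $h$ is always taken small.

If $w_{xy}>0$, then $y$ is a *neighbor* of $x$. Points reached by following neighbors, including $x$ itself, are its *descendants*. A nonempty set is *closed* if it contains the neighbors of its points. A *sink* is a minimal closed set.

## 2 Background

### 2.1 Manifold Learning via Local Reconstruction

Reconstruction weights were introduced in locally linear embedding [18]. Sparse manifold clustering and embedding [11] selects them with a distance penalty, and (R) also appears as the penalized synthetic control estimator [1]. Ting, Huang and Jordan [21] observed that exact reconstruction removes the density-dependent drift but does not identify a limit operator. Wu and Wu [22] found pointwise limits for ridge regularized weights on neighborhoods of growing size.

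Spectral convergence of kernel and nearest neighbor graphs is proved in [9, 12] with growing degrees. For such graphs the density is removed by estimating it [10]. The closest result at bounded degree is due to Armstrong and Venkatraman [4]. They obtain optimal rates, sharper than ours, for the symmetric random geometric graph in a Euclidean domain at constant intensity. Their limit contains an implicit homogenized constant.

Pointwise consistent positive stencils generically need $m(m+3)/2$ neighbors [19]. With $m+1$ neighbors, the second moments of a code stay random and anisotropic, so consistency has to come from homogenization.

### 2.2 Balanced Random Walks

When $b=0$, (1) generates a martingale in a random environment. On $\mathbb Z^d$, invariance principles for such walks were proved by Lawler [14] and, without ellipticity, by Berger and Deuschel [7]. We borrow several ideas from this literature:

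- a maximum principle that uses several steps of the walk [7];
- uniqueness of the sink by local modification [6];
- identification of the limit through supersolutions [8];
- Mooney's convex envelope proof of the Krylov–Safonov theorem [16];
- regularity by compactness [5], combined with a variance inequality [3].

Here the environment is dependent, its jumps and rates are unbounded, and on a manifold its drift $b/\ell$ is not uniformly bounded.

### 2.3 Delaunay Codes on $\mathbb R^m$

A locally finite set $\omega\subset\mathbb R^m$ is *generic* if no $m+1$ points lie on a hyperplane, no $m+2$ lie on a sphere, and $\operatorname{dist}(z,\omega)=o(|z|)$ at infinity. For $x\in\omega$, exactly one set $S(x)$ of $m+1$ other points has $x$ in its convex hull and has an open circumball $U(x)$ disjoint from $\omega\setminus\{x\}$.

The barycentric coordinates of $x$ in $S(x)$ are positive and minimize $\ell$ subject to $b=0$ [17, Theorem 1]. We take them as the code of $x$ and write $L_\omega$ for (1). This operator annihilates affine functions, and
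$$L_\omega q_H(x)=\frac m{\ell(x)}\sum_yw_{xy}\,(y-x)\cdot H(y-x),\qquad L_\omega q_I=m.\tag{3}$$

A *Poisson cloud* is a unit intensity Poisson process with at most two deterministic points added. It is almost surely generic, and our estimates are uniform in the added points. $\mathbb P^0$ is the law obtained by adding the origin. Configurations carry the vague topology. From [13] we use ergodicity, the Mecke formula, and the Poincaré inequality
$$\operatorname{Var}\Phi\le\int\mathbb E\big(\Phi(\omega\cup\{z\})-\Phi(\omega)\big)^2dz.\tag{4}$$

We treat two settings together.

- The *curved setting* is that of Section 1, with $O=M$ and $h_x=(n\nu(x))^{-1/m}$.
- In the *flat setting*, $M=\mathbb R^m$ and $Y=h\omega$ carries the Delaunay codes. Here $O$ is the open unit ball and $h_x=h$.

Identify $T_xM$ isometrically with $\mathbb R^m$, measurably in $x$. The *blow-up* at $x\in Y$ is
$$\omega_x=\{h_x^{-1}\Pi_x(y-x):y\in Y\cap B(x,r_0)\},$$
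where $r_0$ is a small constant.

## 3 Analysis of Locality Regularized Codes

### 3.1 Locality On A Manifold

Call $x$ *$s$-surrounded* if for every unit $e\in T_xM$ some $y\in Y$ satisfies $|y-x|\le4s$ and $e\cdot(y-x)\ge s$. Put $a=-b(x)/(2\rho)$ in the curved setting. In the flat setting let $x+a$ be the center of $U(x)$. Define
$$F(y)=|y-x|^2-2a\cdot(y-x).$$
The code is supported on the minimizers of $F$ over $Y\setminus\{x\}$. Indeed, $\rho F(y)$ is the derivative of the objective of (R) in $w_{xy}$, and in the flat setting $U(x)=\{F<\ell(x)\}$. Averaging over the code gives $\min F\ge\ell(x)>0$.

**Lemma 1.** *Let $x$ be $s$-surrounded. In the curved setting assume $s^2\le c_0\rho$, with $c_0=c_0(M)$ small. Then the neighbors of $x$ lie in $B(x,50s)$, $|a^\top|\le12s$, and $|b^\perp(x)|\le C\ell(x)\le Cs^2$. In the curved setting, $|b^\top(x)|\le24\rho s$.*

*Proof.* By separation, some convex combination of points of $Y\cap B(x,4s)$ other than $x$ has zero tangential residual. In the curved setting its objective is at most $Cs^4+16\rho s^2$. Hence $\ell\le Cs^2$, $|b^\perp|\le C\ell$, and $|a^\perp|\le Cc_0$. In both settings we may therefore assume $|2a^\perp\cdot(y-x)|\le\frac12|y-x|^2$ on $M$.

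The point provided for the direction of $a^\top$ gives $0<\min F\le24s^2-2|a^\top|s$. Thus $|a^\top|\le12s$. Every neighbor $y$ then satisfies $\frac12|y-x|^2-24s|y-x|\le24s^2$, so $|y-x|\le50s$. ∎

The next lemma uses the empty sphere argument and the barycentric matrix of [17]. Samples near $x$ are identified with their images in $\omega_x$.

**Lemma 2.** *In the curved setting, let $1\le R\le h^{-1/2}$ and $0<\sigma\le1$. Let $y\in\omega_x\cap B_R$ satisfy the hypotheses of Lemma 1 with $50s\le Rh_x$. Let $S$ be a set of $m+1$ other points of $\omega_x\cap B_{2R}$ whose hull contains $y$, with circumcenter $c\in B_{2R}$ and circumradius $r$. Suppose that:*

- *the matrix with columns $(z,1)$, $z\in S$, has least singular value at least $\sigma$;*
- *$|z-c|^2-r^2\ge\sigma$ for all $z\in\omega_x\cap B_{2R}$ outside $S\cup\{y\}$.*

*Then the code of $y$ is within $CR^5\sigma^{-2}\eta$ in $\ell^1$ of the barycentric coordinates $w^S$ of $y$, where $\eta=\rho+h^2/\rho$.*

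*Proof.* The code is supported in $B_{2R}$. The competitor $w^S$ has ambient residual $O(R^2h^2)$, and projection changes squared distances by $O(R^4h^4)$. Comparing objectives gives, in blow-up coordinates,
$$\sum_zw_{yz}|z-y|^2\le r^2-|y-c|^2+CR^4\eta .$$
Lemma 1 and $h\le\eta$ give $|\sum_zw_{yz}(z-y)|\le CR^2\eta$. Together these yield $\sum_zw_{yz}(|z-c|^2-r^2)\le CR^4\eta$, so the mass outside $S$ is at most $CR^4\eta/\sigma$. The restriction of the code to $S$ therefore solves the barycentric system with error $CR^5\eta/\sigma$. Inverting the system proves the claim. ∎

For smooth $\psi$, Taylor's formula with $\xi_z=\Pi_y(z-y)$ gives
$$L\psi(y)=\frac m{\ell(y)}\sum_zw_{yz}\nabla^2\psi(y)(\xi_z,\xi_z)+O\Big(\|\psi\|_{C^3}\Big(\frac{|b^\top(y)|}{\ell(y)}+\max_{w_{yz}>0}|z-y|\Big)\Big).\tag{5}$$

**Lemma 3.** *Suppose $h\to0$, $x=x_h\in Y$, and $\omega_x\to\omega$ with $\omega$ generic. Let $y_h$ correspond to $y\in\omega$. For small $h$, the neighbors of $y_h$ are exactly the points corresponding to $S(y)$. Its weights and $h_x^{-2}\ell(y_h)$ converge to the weights and locality of $y$. If $\psi_h$ is bounded in $C^3$ and $\nabla^2\psi_h(x)\to H$, then $L\psi_h(y_h)\to L_\omega q_H(y)$.*

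*Proof.* In the flat setting, the simplex and its empty circumball persist under small perturbations.

In the curved setting, $y_h$ is $O(h)$-surrounded, and Lemma 2 with fixed $R,\sigma$ gives convergence of the weights and locality. Lemma 1 gives $a^\top=O(h)$ and $a^\perp\to0$ at $y_h$. So every subsequential limit of $h_x^{-2}F$ has the form $|z-c|^2+\text{const}$. It is constant on $S(y)$, so $c$ is the circumcenter. The limit is then strictly larger at all other points of $\omega\setminus\{y\}$, which excludes further neighbors.

The last claim follows from (5), since $b^\top(y_h)=o(h^2)$. ∎

### 3.2 A Substitute For Ellipticity

A single code can be nearly supported in a hyperplane, but a long path of samples cannot stay near one. For $x\in Y$, let $t(x)$ be the least integer $t\ge50$ such that:

(a) every point of $M\cap B(x,2t^3h)$ is within $th$ of $Y$;

(b) for every unit $e\in T_xM$, at most $t$ points $y\in Y\cap B(x,t^3h)$ satisfy $|e\cdot(y-x)|<t^{-3m}h$.

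In the curved setting we also require $t\le\log n$. If no such $t$ exists, put $t(x)=\infty$.

Applying (a) at $\exp_y(3the)$ shows that each $y\in Y\cap B(x,t^3h)$ is $th$-surrounded. By (2), Lemma 1 applies to these points. Define
$$D(x)=\max_{y\in Y\cap B(x,t(x)^3h)}\frac{|b(y)|}{\ell(y)},\qquad W(x)=t(x)^{3m+6}(1+D(x)).$$

**Lemma 4.** *For a given point $x$ of a Poisson cloud or of the sample, $\mathbb P(t(x)>t)\le Ce^{-2t}$. In the curved setting this holds for $t\le\log n$.*

*Proof.* If (a) fails, one of $Ct^{2m}$ balls of radius $th/2$ is empty. This has probability at most $Ct^{2m}e^{-ct^m}$.

For (b), take a $t^{-3m-3}$-net of directions, which has polynomial size, and double the width of the slab. Each doubled slab contains at most $Ct^{-3}$ random points on average. It contains $t-3$ or more with probability at most $(Ct^{-3})^{t-3}$. A union bound finishes the proof. ∎

**Lemma 5.** *Suppose $hW(x)\le\frac14$, or that the setting is flat and $t(x)<\infty$. Put $t=t(x)$ and $r=t^3h$. Let $p\in T_xM$, $\Lambda>0$ and $g(x)=0$. Assume that every descendant $y\in B(x,r)$ of $x$ satisfies*
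$$Lg(y)\le\Lambda,\qquad g(y)\ge|p\cdot(y-x)|-\Lambda|y-x|^2.$$
*Then $|p|\le2\Lambda t^{3m+6}h$.*

*Proof.* Assume $p\neq0$, and put $e=p/|p|$ and $\kappa=t^{-3m}h$. Let $V$ be the set of points reached from $x$ by paths in the slab $|e\cdot(y-x)|<\kappa$.

A self-avoiding path with $t$ steps from $x$ stays within distance $50t^2h\le r$. By (b) it cannot lie in the slab. Hence $V$ and its neighbors lie in $B(x,r)$, where
$$L|\cdot-x|^2\ge2m-4mrD(x)\ge m .$$
So $L$ applied to $g-\Lambda|\cdot-x|^2$ is negative on $V$. The minimum of this function over $V$ and its neighbors is at most $0$, and it must be attained outside the slab. This gives $|p|\kappa-2\Lambda r^2\le0$. ∎

We mostly use the following consequence. Suppose $Lu\le\Lambda$ on $B(x,r)$, and $x$ minimizes both $u-\psi_1$ and $u-\psi_2$ over $Y\cap B(x,r)$. If $\psi_1,\psi_2$ have $C^2$ norm at most $\Lambda$ on $M\cap B(x,3r)$, then
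$$|\nabla\psi_1(x)-\nabla\psi_2(x)|\le C\Lambda W(x)h.\tag{6}$$
To see this, put $g_i=u-\psi_i-(u-\psi_i)(x)\ge0$. Apply Lemma 5 to $g_1+g_2\ge|g_1-g_2|$, using $|L\psi_i|\le C\Lambda(1+D(x))$.

### 3.3 Codes of a Poisson Process

**Lemma 6.** *Almost surely a Poisson process has exactly one sink, and every closed set contains it.*

*Proof.* Let $x$ be a point of a closed set nearest to the origin. Then $g(y)=|y|^2-|x|^2$ is nonnegative on that set, so $g(y)\ge|2x\cdot(y-x)|-|y-x|^2$ there. Lemma 5 gives $|x|\le2m\,t(x)^{3m+6}$. By Lemma 4 and the Mecke formula, only finitely many points satisfy this inequality.

So every closed set meets a fixed finite set. It follows that every closed set contains a sink and that there are finitely many sinks. By ergodicity their number is almost surely a constant $N$. By the Mecke formula, almost surely, adding almost any finite tuple of points gives a generic set that still has $N$ sinks.

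We use the following consequence of the empty circumball property. When points are added, the code of $y$ is unchanged if $U(y)$ contains no new point. Otherwise $y$ has a new point as a neighbor.

Suppose $y_1,y_2$ lie in distinct sinks. Choose a segment from a point of $U(y_1)$ to a point of $U(y_2)$ at distance $2\eta>0$ from $\omega$. For some $s$, all points within $\eta$ of the segment are $s$-surrounded. Divide the segment into pieces of small length $\delta$. Pick $z_1,\dots,z_k$ within $\delta^2$ of the successive division points, endpoints included, avoiding the exceptional null sets.

Let $\ell,a,F$ belong to the code of $z_j$ in $\omega\cup\{z_1,\dots,z_j\}$. We claim that $F(z_{j+1})<\ell$ for $j<k$. For $j=1$ this holds because $\ell\ge\eta^2$ and $F(z_2)=O(\delta)$.

For $j>1$, let $\theta$ be the mass of the code on $\omega$. The earlier $z_i$ lie at least $\delta/2$ behind $z_j$ along the segment. Since the residual vanishes,
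$$\sum_{y\in\omega}w_{z_jy}|y-z_j|\ge\max\{\theta\eta,(1-\theta)\delta/2\}\ge\delta/4 .$$
Hence $\ell\ge\eta\delta/4$. On the other hand, $|a|\le12s$ gives $F(z_{j-1})+F(z_{j+1})=O(\delta^2)$, and $F(z_{j-1})>0$. The claim follows for small $\delta$.

After all $k$ points are added, each $z_j$ with $j<k$ therefore has a later $z_i$ as a neighbor. So $z_k$ is a descendant of every new point and of every old point whose code changed, including $y_1$ and $y_2$. At most one sink contains $z_k$. Every other sink is a sink of $\omega$ avoiding $y_1$ and $y_2$. The enlarged set has at most $N-1$ sinks, a contradiction. ∎

**Lemma 7.** *Almost surely the following holds for all symmetric $H$. If some $g\ge0$ on a closed set satisfies $L_\omega g\le L_\omega q_H$ there, then $\operatorname{tr}H\ge0$.*

*Proof.* By monotonicity of (3) in $H$, it suffices to treat one rational $H$ with $\operatorname{tr}H<0$. The existence of $g$ is an analytic, hence measurable, translation invariant event. Suppose it has probability one.

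By isotropy the same is true for the $m$ matrices obtained by cyclically permuting the eigenvalues of $H$ in an eigenbasis. These matrices sum to $(\operatorname{tr}H)I$. By Lemma 6, the $m$ corresponding functions are all defined on the sink, and their sum $g\ge0$ satisfies $L_\omega g\le m\operatorname{tr}H$ there.

Now $g+\frac14|\operatorname{tr}H|\,|y|^2$ attains its minimum on the sink, while $L_\omega$ of it is negative. This is impossible, so by ergodicity the event has probability zero. ∎

Call a generic configuration containing $0$ *good* if it satisfies the conclusions of Lemmas 6 and 7. By the Mecke formula, $\mathbb P^0$-almost every configuration is good.

### 3.4 Compactness of Solutions

**Definition 1.** A sequence of sets $Y$ with $h\to0$ is *regular* if:

1. $Y$ becomes dense in $O$;
2. with sums over $Y\cap O$, we have $\limsup h^m\sum W^m<\infty$ and $\lim_{K\to\infty}\limsup h^m\sum W^m1_{W>K}=0$;
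3. the empirical law of $(\omega_x)_{x\in Y\cap O}$ converges weakly to $\mathbb P^0$.

Condition 2 implies $h\max W\to0$, so (6) is available. Regularity also gives the following property.

$(\star)$ For each $\theta>0$ there are $K$ and sets $E\subset Y\cap O$ such that $h^m\sum_EW^m\le\theta$ for small $h$, and $W\le K$ outside $E$. Moreover, every sequence of points of $Y\cap O$ outside $E$ has a subsequence whose blow-ups converge to a good configuration.

To obtain $(\star)$, choose $K$ by condition 2, and then a compact set of good configurations with $\mathbb P^0$-measure close to one. Put into $E$ the points with $W>K$ and the points whose blow-up is farther than $\eta_h$ from this compact set. If $\eta_h\to0$ slowly, condition 3 gives the required bound.

An event has *overwhelming probability* at scale $R$ if it fails with probability $O(R^{-k})$ for every $k$.

**Lemma 8.** *There are events, one for each $h$, such that every sequence of configurations chosen from them is regular. In the curved setting they can be given probability at least $1-\delta$ for large $n$, for any fixed $\delta>0$. For Poisson clouds they can be given overwhelming probability at scale $R=1/h$.*

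*Proof. Flat setting.* With overwhelming probability, $t\le\log^2R$ on $\omega\cap B_R$, and every point of $B_R$ is within $\log^2R$ of $\omega$. Likewise, every unit cube meeting $B_R$ holds at most $\log^2R$ points.

Consider the sums over $x\in\omega\cap B_R$ of $1$, of $W(x)^{2m}1_{t(x)\le\log^2R}$, and of $\exp(-\sum_{y\in\omega}f(y-x))$. Here $f$ ranges over a countable convergence-determining family of nonnegative continuous functions of compact support.

Group the terms by unit cubes and discard overfull cubes. The resulting variables have polylogarithmic size and range of dependence, so they split into polylogarithmically many independent families. The added points affect polylogarithmically many cubes. By Hoeffding's inequality and the Mecke formula, each sum divided by $|B_R|$ is within $o(1)$ of its $\mathbb P^0$-mean with overwhelming probability. These means are bounded by Lemma 4, since $D=0$. Intersecting a slowly growing number of these events gives conditions 1–3.

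*Curved setting.* By Lebesgue differentiation and the Poisson limit theorem, the blow-ups at two samples converge jointly to independent configurations with law $\mathbb P^0$. Hence condition 3 holds in probability.

Let $\delta_1(x)\le\delta_2(x)$ be the two smallest distances from $x$ to other samples. With probability tending to one:

- $\max t\le\log n$, and $Y$ is $(h\log n)$-dense;
- $\min\delta_1\ge h^2/\log n$;
- each ball of radius $h\log^3n$ holds at most $C\log^{3m}n$ samples.

Let $w_1$ be the weight of the nearest sample. The other terms of $\sum_yw_{xy}|y-x|$ total at least $\max\{(1-w_1)\delta_1,\,w_1\delta_1-|b|\}$. Thus $2\ell\ge\delta_2(\delta_1-|b|)$. Lemma 1 gives $|b|\le C(\rho h\log n+\ell)$, and $\rho h\log n=o(\delta_1)$ by (2). Consequently $\ell\ge\delta_1\delta_2/3$ and
$$|b|/\ell\le C(1+\beta),\qquad\beta:=\frac{\rho h\log n}{\delta_1\delta_2}.$$

Summing over possible pairs of nearest samples shows that
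$$\mathbb E\big[(\delta_1\delta_2)^{-m};\ \delta_1\ge h^2/\log n\big]\le Cn^2\log^2n .$$
So $h^m\sum\beta^m\le(\rho/h)^m\log^{m+3}n$ with probability tending to one. Let $\beta^*(x)$ be the maximum of $\beta$ within distance $h\log^3n$ of $x$. Then $W\le Ct^{3m+6}(1+\beta^*)$, and
$$h^m\sum\big(t^{3m+6}\beta^*\big)^m\le C(\rho/h)^m(\log n)^{3m^2+10m+3}\to0.\tag{7}$$
Finally, Lemma 4 gives $h^m\sum t^{2m(3m+6)}1_{t<\infty}\le C/\delta$ with probability at least $1-\delta/2$. These bounds imply condition 2. ∎

**Proposition 1.** *Along a regular sequence, let $u_h$ and $Lu_h$ be uniformly bounded on $Y\cap O$. Then a subsequence of $u_h$ converges locally uniformly to a continuous function $u$ on $O$. If also $Lu_h\to f$ uniformly with $f$ continuous, then $\Delta u=f$ in the viscosity sense.*

*Proof.* Assume $|u_h|,|Lu_h|\le1$. Pass to a subsequence along which the graphs of $u_h$ converge in the sense of Kuratowski. Let $u^*(z)$ and $u_*(z)$ be the largest and smallest limit values above $z$.

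*Step 1: if $Lu_h\ge f-o(1)$ with $f$ continuous, then $\Delta u^*\ge f$ in the viscosity sense.* Let $\varphi$ be smooth. Suppose $u^*-\varphi$ has a strict maximum over a small closed ball at its center $x_0$.

For $p$ in the ambient ball of small radius $a$, put $\psi_p(y)=\varphi(y)+p\cdot y$. The maximizers of $u_h-\psi_p$ over the ball around $x_0$ approach $x_0$ as $h\to0$ and then $a\to0$. By (6), the set of $p$ for which a given $x$ is a maximizer has volume at most
$$Ca^{d-m}(W(x)h)^m,\tag{8}$$
with $d=m$ in the flat setting. Apply $(\star)$ with $\theta$ a small multiple of $a^m$. Then some $\psi_h=\psi_{p_h}$ has a maximizer $x=x_h\notin E$.

Along a subsequence, $x_h\to x_\infty$, $\nabla^2\psi_h(x_h)\to H$, and $\omega_{x}\to\omega$ with $\omega$ good. The function
$$g_h=h_x^{-2}\big[(u_h-\psi_h)(x)-(u_h-\psi_h)\big]$$
vanishes at $x$, is nonnegative nearby, and satisfies $h_x^2Lg_h\le L\psi_h-f+o(1)$.

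By Lemma 3 and positivity of the limiting weights, if $g_h$ stays bounded at a point of $\omega$, it stays bounded at that point's neighbors. A diagonal subsequence therefore converges, on the descendants of $0$, to some $g\ge0$ with
$$L_\omega g\le L_\omega q_H-f(x_\infty)=L_\omega q_{H-f(x_\infty)I/m}.$$
Since $\omega$ is good, $f(x_\infty)\le\operatorname{tr}H=\Delta\varphi(x_\infty)+O(a)$. Let $a\to0$. The symmetric statement holds for $u_*$.

*Step 2: most of the space is near contact points.* We adapt [16]. Identify a small compact part of $O$ with $B_4$ by a smooth chart. For $\Lambda\ge4$, let $\Gamma_\Lambda$ be the convex envelope of $u_h+\Lambda|y|^2$ on $Y\cap B_3$. Let $A_\Lambda\subset Y\cap B_2$ be the set where the two agree. These sets increase with $\Lambda$.

Subgradients of $\Gamma_\Lambda$ on $B_2$ are $O(\Lambda)$, so (6) gives
$$\operatorname{diam}\partial\Gamma_\Lambda(x)\le C\Lambda W(x)h\qquad(x\in A_\Lambda).\tag{9}$$

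For $z\in B_1$, choose $p_z\in\partial\Gamma_\Lambda(z)$. Let $x(z)$ minimize, over $y\in Y\cap B_3$,
$$u_h(y)+\Lambda|y|^2-\Gamma_\Lambda(z)-p_z\cdot(y-z)+\Lambda|y-z|^2 .$$
This expression is at least $\Lambda|y-z|^2$. At the sample nearest to $z$ it is at most $2+o(1)$, because $\Gamma_\Lambda(z)\ge\Lambda|z|^2-1$. Hence $x(z)\in B_2$. It follows that $x(z)\in A_{2\Lambda}$ and $p_z+2\Lambda z\in\partial\Gamma_{2\Lambda}(x(z))$.

If $x(z)=x(z')=x$, then (9) and $(p_z-p_{z'})\cdot(z-z')\ge0$ give $|z-z'|\le C_1W(x)h$. If $x=x(z)\in A_\Lambda$ and $p\in\partial\Gamma_\Lambda(x)$, then $p+2\Lambda x\in\partial\Gamma_{2\Lambda}(x)$. The same argument then gives $|z-x|\le C_1W(x)h$.

Put $\Omega_\Lambda=\bigcup_{x\in A_\Lambda}B(x,C_1W(x)h)$. We have shown that
$$|B_1\setminus\Omega_\Lambda|\le Ch^m\sum_{A_{2\Lambda}\setminus A_\Lambda}W^m .$$
Summing over $\Lambda=4,8,\dots,2^{k+1}$ gives $|B_1\setminus\Omega_{2^{k+1}}|\le C/k$.

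*Step 3: $u^*=u_*$ almost everywhere.* Fix $k$ and $\Lambda=2^{k+1}$. Apply Step 2 to $\pm u_h$, and apply $(\star)$ with $\theta=1/k$. We obtain sets $Z_h\subset B_1$ with $|B_1\setminus Z_h|\le C/k$. Each $z\in Z_h$ is within $C_1Kh$ of points $x,x'\notin E$ such that
$$u_h(x)-C\Lambda|y-x|\le u_h(y)\le u_h(x')+C\Lambda|y-x'|\qquad(y\in Y\cap B_3).\tag{10}$$

Let $z$ lie in infinitely many $Z_h$. Along a subsequence, $u_h(x)$ converges, $\omega_x$ tends to a good $\omega$, and $x'$ corresponds to a fixed point of $\omega$.

By (10), $u_h-u_h(x)\ge-o(1)$ at each point of $\omega$. Also $u_h(y)$ differs from its average under the code of $y$ by at most $\ell(y)=o(1)$. So if $u_h-u_h(x)\to0$ at a point of $\omega$, the same holds at its neighbors. Hence it holds at all descendants of $0$. Likewise $u_h-u_h(x')\to0$ at all descendants of $x'$.

Both sets of descendants contain the sink, so $u_h(x)-u_h(x')\to0$. Now (10) forces $u^*(z)=u_*(z)$. By Fatou's lemma the remaining $z$ have measure at most $C/k$, and $k$ is arbitrary.

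*Step 4: $u^*=u_*$ everywhere.* Step 1 gives $\Delta u^*\ge-1$ and $\Delta u_*\le1$. Compare with smooth solutions of $\Delta\psi=\mp2$ on a geodesic ball of small radius $r$ around $z$. This gives
$$(u^*-u_*)(z)\le\int(u^*-u_*)\,d\pi_r+Cr^2,$$
where $\pi_r$ is harmonic measure from $z$. It is absolutely continuous on the sphere, so by Step 3 the integral vanishes for almost every $r$. Thus $u^*=u_*$, which is locally uniform convergence to a continuous function. Step 1 gives the equation. ∎

### 3.5 Spectral Convergence

Let $\mu_1\le\mu_2\le\cdots$ be the eigenvalues of $-\Delta$. Let $\mu_{n,1},\dots,\mu_{n,n}\in\mathbb C$ be those of $-L$, ordered by modulus and repeated by algebraic multiplicity. For an eigenvalue $\mu$ of $-\Delta$, let $V_n(\mu)$ be the sum of the generalized eigenspaces of the $\mu_{n,k}$ with $\mu_k=\mu$.

**Theorem 1.** *Assume (2). The fraction of codes with exactly $m+1$ nonzero entries tends to one in probability. For every $k$ and every $\varphi$ with $-\Delta\varphi=\mu_k\varphi$,*
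$$\operatorname{err}_n:=|\mu_{n,k}-\mu_k|+\min_{u\in V_n(\mu_k)}\ \max_Y|u-\varphi|\longrightarrow0\quad\text{in probability.}$$

*Proof.* By Lemma 8 it suffices to argue along a regular sequence. The first claim follows from $(\star)$ and Lemma 3.

Let $P_n$ restrict functions in $C(M)$ to $Y$. Let $J_n$ extend functions from $Y$ by a partition of unity with supports of diameter $O(h\log n)$, chosen so that $P_nJ_n=I$. Put
$$T_n=J_n(1-L)^{-1}P_n,\qquad T=(1-\Delta)^{-1}.$$
These are contractions by the maximum principle. The nonzero eigenvalues of $T_n$ are the $(1+\mu_{n,k})^{-1}$, and $J_n$ identifies the generalized eigenspaces.

By Proposition 1, the images of the unit ball under all the $T_n$ have a relatively compact union. For smooth $f$, every limit $u$ of $T_nf$ solves $\Delta u=u-f$ in the viscosity sense. Testing with $Tf$ at the extrema of $u-Tf$ gives $u=Tf$. By density, $T_n\to T$ pointwise on $C(M)$.

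We now apply the theory of collectively compact operators [2, Chapter 4], as was done for spectral clustering in [15]. The two properties just proved imply the following for large $n$. The resolvents of $T_n$ exist and are uniformly bounded on any given compact subset of the resolvent set of $T$. For a small circle around a nonzero eigenvalue $\tau$ of $T$, the Riesz projection $Q_n$ of $T_n$ has the same rank as that of $T$.

Take $\tau=(1+\mu_k)^{-1}$, with eigenspace $V$, and put $e_n=\|(T_n-T)|_V\|\to0$. For $\varphi\in V$,
$$Q_n\varphi-\varphi=\frac1{2\pi i}\oint(\zeta-T_n)^{-1}(T_n-T)\varphi\,\frac{d\zeta}{\zeta-\tau},\qquad(T_n-\tau)Q_n\varphi=Q_n(T_n-T)\varphi .$$
Both are $O(e_n\|\varphi\|)$. So $Q_n$ maps $V$ onto the range of $Q_n$, and $T_n-\tau$ has norm $O(e_n)$ on that range. There are no other eigenvalues away from the spectrum of $T$. Therefore
$$\operatorname{err}_n=O(e_n).\tag{11}$$
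∎

The upper bound in (2) is optimal up to its logarithmic factor.

**Proposition 2.** *If $\rho/h\to\infty$, then $\dim\ker L\to\infty$ in probability.*

*Proof.* Put $\delta=\min(\rho,1)h/4$. Suppose $|x-x'|\le\delta$ and all other samples $y$ are at distance at least $h$ from both points. With $b=x'-x$,
$$\rho F(x')\le(1+\rho)\delta^2<\tfrac34\rho h^2\le\rho F(y).$$
So the unique code of $x$ is the point mass at $x'$. By symmetry $\{x,x'\}$ is a sink.

Take $cn$ disjoint balls of radius $2h$ centered on $M$. Let $I_j$ be the event that the $j$th ball holds exactly two samples, within $h$ of its center and within $\delta$ of each other. The multinomial formula gives $\mathbb P(I_j)\ge c\min(\rho,1)^m$, and $\mathbb P(I_i\cap I_j)\le(1+C/n)\mathbb P(I_i)\mathbb P(I_j)$ for $i\ne j$. By Chebyshev's inequality the number of sinks, which equals $\dim\ker L$, diverges. ∎

## 4 Rates of Convergence

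### 4.1 Quantitative Isotropy on $\mathbb R^m$

For $v$ defined on a Poisson cloud, let $\mathcal E(r)$ be the least value of $\max_{\omega\cap B(z,r)}|v-l|$ over affine functions $l$. The center $z$ is fixed.

**Lemma 9.** *For $0<\varepsilon<1$ there are $\theta\in(0,\frac14)$ and $C$ such that, with overwhelming probability at scale $r$, every $v$ satisfies*
$$\mathcal E(\theta r)\le\theta^{2-\varepsilon}\Big(\mathcal E(r)+Cr^2\max_{\omega\cap B(z,r)}|L_\omega v|\Big).$$

*Proof.* Choose $\theta$ so that every harmonic function bounded by $1$ on the unit ball is within $\frac12\theta^{2-\varepsilon}$ of an affine function on $B_\theta$.

Suppose the inequality fails on the events of Lemma 8 along a sequence with $r\to\infty$ and $C\to\infty$. Subtract the best affine function, normalize the bracket to $1$, and rescale to the unit ball. By Proposition 1, a subsequence converges locally uniformly to a harmonic function bounded by $1$. This contradicts the choice of $\theta$. ∎

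Let $\omega$ have law $\mathbb P^0$, fix $0<\varepsilon<\frac14$, and put $\lambda=R^{-2+\varepsilon}$. Let $Gf$ solve $(\lambda-L_\omega)Gf=f$ on $\omega\cap B_R$ and vanish outside. Write $Gf(0)=\sum_yG(0,y)f(y)$. Define a symmetric matrix $\Sigma_R$ by
$$\operatorname{tr}(H\Sigma_R)=2\lambda\,G(L_\omega q_H)(0).$$
Equivalently, $\Sigma_R$ is $\lambda$ times the covariance of the walk from $0$, stopped at rate $\lambda$ or on leaving $B_R$. By the maximum principle, $\|\Sigma_R\|\le C$.

**Theorem 2.** $\ \mathbb E\|\Sigma_R-2I\|^2\le CR^{-2+(2m+5)\varepsilon}$.

*Proof.* Write $L=L_\omega$ and $r=R^\varepsilon$. Since $\Sigma_R$ is bounded, we may work on events of overwhelming probability. So assume that $t\le\log^2R$ on $\omega\cap B_{2R}$, and that balls of radius $3r$ centered in $B_{2R}$ hold at most $Cr^m$ points. Jumps and circumballs of points in $B_{2R}$ then have size $O(\log^2R)$.

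*Step 1: decay.* For small $c$, the function $\chi(y)=\sum_i\cosh(c\sqrt\lambda\,y_i)$ satisfies $L\chi\le\lambda\chi$ on $B_R$. Comparison with $\chi$ shows that
$$(\lambda-L)e=0\text{ on }B_{R/3}\quad\Longrightarrow\quad|e(0)|\le C\exp(-cR^{\varepsilon/2})\|e\|_\infty.\tag{12}$$
Taking $e=1-\lambda G1$ shows that $\operatorname{tr}\Sigma_R-2m$ is negligible.

It remains to treat $\Phi=\lambda G(Lq)(0)$, where $q=q_H$ and $\operatorname{tr}H=0$. Rotation invariance makes $\mathbb E\Sigma_R$ a scalar matrix, so $\mathbb E\Phi=0$. We bound the variance by (4).

*Step 2: the Green function.* Let $\emptyset\ne E\subset\omega\cap B_R$ and $v=G1_E$. For $|p|<(\max v)/(4R)$, the maximum of $v-p\cdot y$ over $\omega\cap B_{2R}$ is attained where $v>0$. At such a point $\lambda v-Lv>0$, so the point lies in $E$.

We have $Lv\ge-1$ everywhere, and $L$ annihilates linear functions. Applying Lemma 5 as in (6), the slopes $p$ that share a maximizer form a set of diameter at most $\log^CR$. Comparing volumes gives
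$$\max G1_E\le R(\log R)^C|E|^{1/m}.\tag{13}$$
So the $j$th largest value of $G(0,\cdot)$ is at most $R(\log R)^Cj^{-1/2}$. Therefore
$$\sum_yG(0,y)^2\le R^2(\log R)^C.\tag{14}$$

*Step 3: adding a point.* Let $v=q+G(Lq)$. Then $(\lambda-L)v=\lambda q$, $|v|\le CR^2$ and $|Lv|\le C$ on $B_R$, and $v=q$ outside. Fix $z\in B_{R/2}$, and let $v'$ be the corresponding function for $\omega\cup\{z\}$. It obeys the same bounds.

Apply Lemma 9 to $v'$ at all radii $s=\theta^jR/2\ge r$. Each step increases $s^{\varepsilon-2}\mathcal E(s)$ by at most $Cs^\varepsilon$, and the initial value is $O(R^\varepsilon)$. So with overwhelming probability there is an affine $l$ with
$$|v'-l|\le CR^\varepsilon r^2\quad\text{on }B(z,3r).\tag{15}$$

Put $\zeta_z=G1_{B(z,3r)}$. By (13), $\lambda\zeta_z\le\frac12$. We claim that
$$|v'-v|\le K\zeta_z\quad\text{on }\omega,\qquad K=C_2R^\varepsilon,\tag{16}$$
if $C_2$ is large.

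Suppose $v'-v-K\zeta_z$ has a positive maximum at $y$. Then $\lambda-L$ applied to this function is positive at $y$. This is possible only if adding $z$ changed the code of $y$, so $|y-z|\le r$.

The function $g=l-v-K\zeta_z$ satisfies $Lg\ge K/2-C\ge K/4$ on $B(y,r)$. Hence $g-K|\cdot-y|^2/(10m)$ is strictly subharmonic there. By the maximum principle, some $y'$ with $r<|y'-y|\le2r$ satisfies
$$g(y')\ge g(y)+Kr^2/(10m).$$
By (15), this contradicts the maximality of $y$ when $C_2$ is large. The other sign is treated in the same way, which proves (16).

*Step 4: summation.* For $R/2<|z|\le2R$, no code in $B_{R/3}$ changes, so (12) makes the change in $\Phi$ negligible. For $|z|>2R$, a change requires $z\in U(y)$ for some $y\in\omega\cap B_R$. By Lemmas 1 and 4, this has probability at most $CR^me^{-c|z|}$. Since $\Phi=\lambda v(0)$, combining (4), (16), Cauchy–Schwarz and (14) gives
$$\mathbb E\Phi^2\le C\lambda^2K^2r^{2m}R^2(\log R)^C+O(R^{-2})\le CR^{-2+(2m+5)\varepsilon}.\qquad∎$$

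### 4.2 Transfer to the Manifold

**Theorem 3.** *Let $\nu$ be Hölder continuous with exponent $\alpha\in(0,1]$. Let $h^{2-\varepsilon_0}\le\rho\le h^{1+\varepsilon_0}$ for some $\varepsilon_0\in(0,\frac12]$. There is $\gamma=\gamma(m,\alpha,\varepsilon_0)>0$ such that, for every $k$ and $\varphi$ as in Theorem 1, $n^\gamma\operatorname{err}_n\to0$ in probability.*

*Proof.* Fix $\varepsilon=1/(4m+10)$ in Theorem 2. Put $R=n^{\gamma_0}$, where $\gamma_0=\gamma_0(m,\alpha,\varepsilon_0)$ is small. Below, $A$ and $A'$ are exponents that depend only on $m$, and $A'$ may increase from line to line.

Call $x\in Y$ *typical* if $\omega_x$ agrees in $B_{3R}$ with a generic $\omega$ such that:

- $t\le\log n$ on $\omega\cap B_R$;
- $\|\Sigma_R-2I\|\le R^{-1/2}$;
- for distinct points $z_i\in\omega\cap B_{3R}$, the determinants with rows $(1,z_i)_{i\le m+1}$ and $(1,z_i,|z_i|^2)_{i\le m+2}$ have modulus at least $R^{-A}$.

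*Step 1: most points are typical.* The determinants are nonzero polynomials, also when one point is the origin. For a fixed nonzero polynomial of degree $j$ in $N$ variables, the set in $[-3R,3R]^N$ where its modulus is below $\delta$ has volume at most $CR^N\delta^{1/j}$. So for large $A$ the third condition fails with $\mathbb P^0$-probability $O(1/R)$. By Lemma 4 and Theorem 2, the first two fail with probability $O(R^{-1/2})$.

Given $x$, the other points of $\omega_x\cap B_{3R}$ form a binomial process of intensity $1+O((Rh)^\alpha)$. Its total variation distance from the unit Poisson process is at most $CR^m((Rh)^\alpha+R^m/n)\le1/R$. Thus the set $E$ of atypical points has $\mathbb E|E|\le CnR^{-1/2}$. By Markov's inequality and (7), with probability tending to one,
$$h^m\sum_EW^m\le R^{-1/4}.\tag{17}$$
We work on this event and on the events of Lemma 8.

*Step 2: comparison of operators.* Let $x$ be typical and $y\in\omega\cap B_R$. For the simplex $S(y)$, the quantity $|z-c|^2-r^2$ in Lemma 2 is a ratio of two of the determinants above. So that lemma applies with $\sigma=R^{-A'}$. The determinant bound also separates the points, so the locality of $y$ in $\omega$ is at least $R^{-A'}$.

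Both $\eta$ and $\rho/h$ are $O(h^{\varepsilon_0})$. Choose $\gamma_0$ so that $R^{A'}h^{\varepsilon_0}\le R^{-3}$. Then Lemmas 1 and 2 and (5) give, on $\omega\cap B_R$,
$$|h_x^2Lv-L_\omega v|\le CR^{-3}\|v\|_\infty,\qquad|L\psi-L_\omega q_{\nabla^2\psi(x)}|\le CR^{-1}\|\psi\|_{C^3}.\tag{18}$$

*Step 3: the resolvent error.* Let $\varphi$ be real and smooth, $f=(1-\Delta)\varphi$, and $u=(1-L)^{-1}f$. By (8) and (17), there is $p$ with $|p|\le a:=CR^{-1/(4m)}$ such that $u-\psi$ attains its maximum over $Y$ at a typical point $x$. Here $\psi(y)=\varphi(y)+p\cdot y$.

Put $g=h_x^{-2}[(u-\psi)(x)-(u-\psi)]\ge0$, and let $H$ be the traceless part of $\nabla^2\psi(x)$. On $\omega\cap B_R$,
$$Lu=u-f=(u-\varphi)(x)+\Delta\varphi(x)-h_x^2g+O(Rh),$$
$$L\psi=\Delta\varphi(x)+L_\omega q_H+O(a).$$
Since $\lambda\ge h_x^2$ and $g\ge0$, it follows that
$$(\lambda-h_x^2L)g\ge(u-\varphi)(x)-L_\omega q_H-Ca .$$

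Let $\kappa=(u-\varphi)(x)-C_3a$ with $C_3$ large, and put $v=G(\kappa-L_\omega q_H)$. Then $\|v\|_\infty\le CR^2$, so (18) gives $(\lambda-h_x^2L)(g-v)\ge0$ on $B_R$. Outside $B_R$ we have $g\ge0=v$. The maximum principle yields
$$0=\lambda g(0)\ge\lambda v(0)=\frac{\kappa}{2m}\operatorname{tr}\Sigma_R-\frac12\operatorname{tr}(H\Sigma_R).$$
Hence $\kappa\le CR^{-1/2}$, and so $\max_Y(u-\varphi)\le Ca$. The same argument applies to $-\varphi$.

The extension $J_n$ adds an error $O(h\log n)$. Applying the bound to a basis of the eigenspace gives $e_n=O(R^{-1/(4m)})$. By (11), any $\gamma<\gamma_0/(4m)$ works. ∎

## 5 Conclusion

Locality regularized codes with $m+1$ nonzero entries determine the Laplace–Beltrami spectrum of the data manifold. Reconstruction removes the drift, division by the locality fixes the trace of the covariance, and the randomness of the sample averages out the anisotropy. This is why the limit involves neither the density nor an unknown constant.

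The exponent $\gamma$ in Theorem 3 is small, because the transfer to the manifold loses most of the strength of Theorem 2. Its optimal value remains open. We have not shown that the lower bound in (2) is necessary, and we have not treated noise, boundaries, or codes that are not divided by their locality.

## References

[1] A. Abadie, J. L'Hour. A penalized synthetic control estimator for disaggregated data. *J. Amer. Statist. Assoc.* 116, 2021.

[2] P. Anselone. *Collectively Compact Operator Approximation Theory and Applications to Integral Equations.* Prentice-Hall, 1971.

[3] S. Armstrong, J. Lin. Optimal quantitative estimates in stochastic homogenization for elliptic equations in nondivergence form. *Arch. Ration. Mech. Anal.* 225, 2017.

[4] S. Armstrong, R. Venkatraman. Optimal convergence rates for the spectrum of the graph Laplacian on Poisson point clouds. arXiv:2312.08149.

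[5] M. Avellaneda, F.-H. Lin. Compactness methods in the theory of homogenization II. *Comm. Pure Appl. Math.* 42, 1989.

[6] N. Berger, M. Cohen, J.-D. Deuschel, X. Guo. An elliptic Harnack inequality for random walk in balanced environments. arXiv:1807.03531.

[7] N. Berger, J.-D. Deuschel. A quenched invariance principle for non-elliptic random walk in i.i.d. balanced random environment. *Probab. Theory Related Fields* 158, 2014.

[8] L. Caffarelli, P. Souganidis, L. Wang. Homogenization of fully nonlinear, uniformly elliptic and parabolic partial differential equations in stationary ergodic media. *Comm. Pure Appl. Math.* 58, 2005.

[9] J. Calder, N. García Trillos. Improved spectral convergence rates for graph Laplacians on ε-graphs and k-NN graphs. *Appl. Comput. Harmon. Anal.* 60, 2022.

[10] R. Coifman, S. Lafon. Diffusion maps. *Appl. Comput. Harmon. Anal.* 21, 2006.

[11] E. Elhamifar, R. Vidal. Sparse manifold clustering and embedding. *NeurIPS*, 2011.

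[12] N. García Trillos, M. Gerlach, M. Hein, D. Slepčev. Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace–Beltrami operator. *Found. Comput. Math.* 20, 2020.

[13] G. Last, M. Penrose. *Lectures on the Poisson Process.* Cambridge University Press, 2017.

[14] G. Lawler. Weak convergence of a random walk in a random environment. *Comm. Math. Phys.* 87, 1982.

[15] U. von Luxburg, M. Belkin, O. Bousquet. Consistency of spectral clustering. *Ann. Statist.* 36, 2008.

[16] C. Mooney. A proof of the Krylov–Safonov theorem without localization. arXiv:1811.04914.

[17] M. Mueller, J. M. Murphy, A. Tasissa. Locality regularized reconstruction: structured sparsity and Delaunay triangulations. arXiv:2405.00837.

[18] S. Roweis, L. Saul. Nonlinear dimensionality reduction by locally linear embedding. *Science* 290, 2000.

[19] B. Seibold. Minimal positive stencils in meshfree finite difference methods for the Poisson equation. arXiv:0802.2674.

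[20] A. Tasissa, P. Tankala, J. M. Murphy, D. Ba. K-Deep Simplex: manifold learning via local dictionaries. arXiv:2012.02134.

[21] D. Ting, L. Huang, M. Jordan. An analysis of the convergence of graph Laplacians. arXiv:1101.5435.

[22] H.-T. Wu, N. Wu. Think globally, fit locally under the manifold setup: asymptotic analysis of locally linear embedding. arXiv:1703.04058.
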